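\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{\bf An elementary proof of the limit theorem \\ for Fourier-type monitoring procedures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the null limit theorem of Lee, Meintanis and Pretorius (2019) for L2-type detectors of strict stationarity. The limit stated there is incorrect in general, and we give a counterexample. The correct limit is obtained from a fourth-moment bound and Lyapunov's central limit theorem, without any invariance principle. The same argument covers weaker mixing, monitoring from the first new observation, and open-end monitoring.
\end{abstract}

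\section{Introduction}

A monitoring procedure compares incoming observations with a training sample and stops when a detector crosses a boundary; see \citet{chu96} and \citet{horvath04}. Detectors built from the empirical characteristic function (ECF) respond to changes anywhere in the distribution \citep{hlavka12}. \citet{lmp19}, henceforth LMP, use them to monitor the strict stationarity of a strongly mixing series. Their main result, Theorem 1 together with its vector version Theorem 2, gives the null limit of the largest value of the detector.

That result is false as printed. Its limit uses the same Brownian motion at every frequency, whereas one independent Brownian motion is needed for each nonzero eigenvalue of the long-run covariance operator. We therefore prove the theorem with the limit corrected, for the same statistic and in every case covered by its assumptions. In the scalar case the printed limit is right exactly when this operator has rank one. These comments concern the 2019 preprint; we have not seen the text of the later article \citet{lmp22}.

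Limits of the corrected type are known. The closest results we are aware of are those of \citet{bht25,bht26} on monitoring by degenerate $U$-statistics, the latter under $L^p$-$m$-approximability. Under mixing, the shortest existing route begins with an invariance principle in Hilbert space, such as those of \citet{chen98}, \citet{merlevede03} or \citet{sharipov16}, and this principle carries most of the work. The two ends of the monitoring period then need a further tool. This may be a H\'ajek--R\'enyi inequality \citep{kirch18}, a Gaussian approximation with a rate \citep{aue06,kutta25}, or a H\"olderian invariance principle \citep{bht26}. The argument of LMP combines an almost sure invariance principle, a maximal moment inequality, a convergence theorem for integral functionals and a tightness criterion in Skorokhod space. For boundaries that vanish at the origin, it leaves out an initial stretch of the monitoring period.

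The proof below needs none of these results. We write the normalized detector process as a weighted sum of the observations, and choose a time scale on which the weights form a H\"older-$1/2$ curve in $L^2$ indexed by $[0,1]$. One fourth-moment bound then controls the whole monitoring period, both ends included. The individual devices are classical. Fourth moments and Bernstein's blocks are used as in \citet[Theorem 27.4]{billingsley95}. The dyadic chaining is Kolmogorov's, applied to H\"older norms of partial sums by \citet{lamperti62}. Smoothed sums like ours appear in the theory of set-indexed processes \citep{goldie86}, and finite-dimensional projection is standard for Hilbert-valued data. The substitution $s=\theta/(1+\theta)$ is usually made in the Gaussian limit \citep{horvath04}. The saving here comes from making it before the limit is taken, and following it by $r=s^{1-2\gamma}$.

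Section 2 recalls the detector. Section 3 states three lemmas and the limit theorem, and Section 4 compares the limit with the printed one. Section 5 concludes, and the Appendix contains the proofs.

\section{ECF detector and stopping rule}

For a time series $\{X_t\}$ put $\Upsilon_t=(X_{t-m+1},\ldots,X_t)'$, and let
$\widehat\psi_n(u)=(n-m+1)^{-1}\sum_{j=m}^n e^{\mathrm{i}u'\Upsilon_j}$ be the ECF at time $n$. With training data $X_1,\ldots,X_T$ and a weight function $w$, the detector of LMP is
\begin{equation}\label{detector}
\Delta_{T,t}=\frac{(T+t-m+1)^2}{(T-m+1)\,q_\gamma^2(t/T)}
\int_{\R^m}\big|\widehat\psi_T(u)-\widehat\psi_{T+t}(u)\big|^2w(u)\,du,
\end{equation}
where
\[
q_\gamma(\theta)=(1+\theta)\Big(\frac{\theta}{1+\theta}\Big)^\gamma,\qquad 0\le\gamma<1/2 .
\]
An alarm is raised at the first $t\le LT$ with $\Delta_{T,t}>c$. The procedure is closed-end if $L<\infty$ and open-end if $L=\infty$. Its false alarm probability is determined by the null distribution of $\sup_{1\le t\le LT}\Delta_{T,t}$.

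\section{Asymptotics}

We adopt the general setting of LMP. Let $\{Y_j\}_{j\in\mathbb Z}$ be a strictly stationary sequence in $\R^m$ with strong mixing coefficients $\alpha(n)$, and set $\alpha(0)=1$. Let $f:\R^m\times\R^l\to\R^d$ and
\[
S_T(\theta,u)=\frac1{\sqrt T}\sum_{j=1}^{T+[T\theta]}f(Y_j,u)
-\frac1{\sqrt T}\,\frac{T+[T\theta]}{T}\sum_{j=1}^Tf(Y_j,u).
\]
Centering $f$ does not change $S_T$, so we take $Ef(Y_0,u)=0$. Fix $0<L\le\infty$ and a finite $\eta\in[0,L]$. The object of study is
\begin{equation}\label{MT}
M_T=\sup_{\eta\le\theta\le L}\int_{\R^l}\frac{|S_T(\theta,u)|^2}{q_\gamma^2([T\theta]/T)}\,w(u)\,du ,
\end{equation}
where $\theta$ is finite and $0/0=0$. Write $\beta=1-2\gamma$ and $J=[\eta/(1+\eta),L/(1+L)]$, with right endpoint $1$ if $L=\infty$. Our conditions are:
\begin{description}
\item[(B1)] $w$ is non-negative and measurable, with $0<\int w(u)\,du<\infty$.
\item[(B2)] $\sum_{n\ge0}\alpha(n)^{1/2}<\infty$.
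\item[(B3)] $f$ is bounded and jointly measurable.
\end{description}
LMP assume $\alpha(n)=O(n^{-\nu})$ with $\nu>4$, while $\nu>2$ suffices for {\bf (B2)}. Their continuity and non-degeneracy conditions are not needed. They do not require $\int w<\infty$, and Remark 1(b) settles the non-integrable case.

Besides Lyapunov's theorem, the Cram\'er--Wold device and the spectral theorem, we use two elementary facts. First, if bounded real variables $V$ and $V'$ are functions of $\{Y_j\}_{j\le k}$ and $\{Y_j\}_{j\ge k+n}$, respectively, then
\begin{equation}\label{cov}
|EVV'-EV\,EV'|\le4\,\alpha(n)\,\|V\|_\infty\|V'\|_\infty .
\end{equation}
For complex variables the constant is $16$ \citep[Theorem 17.2.1]{ibragimov71}. Second, for real random variables we have the \emph{approximation principle} \citep[Theorem 4.2]{billingsley68}: if $V_{T,N}\dto V_N$ as $T\to\infty$ for each $N$, if $V_N\dto V$, and if $\lim_N\limsup_TE|W_T-V_{T,N}|=0$, then $W_T\dto V$.

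Let $H=L^2(w(u)du;\R^d)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and put $\xi_j=f(Y_j,\cdot)\in H$. By (\ref{cov}) the matrix series
\[
K(u,v)=\sum_{n\in\mathbb Z}E\{f(Y_0,u)f(Y_n,v)'\}
\]
converges absolutely and uniformly, and $K(v,u)=K(u,v)'$. Hence $(\Gamma h)(u)=\int K(u,v)h(v)w(v)\,dv$ defines a self-adjoint Hilbert--Schmidt operator on $H$. It is non-negative, because
\begin{equation}\label{lrv}
\lim_{n\to\infty}\frac1nE\Big(\sum_{j=1}^n\langle\xi_j,h\rangle\Big)^2
=\sum_{n\in\mathbb Z}E\{\langle\xi_0,h\rangle\langle\xi_n,h\rangle\}=\langle\Gamma h,h\rangle .
\end{equation}
Let $e_1,e_2,\ldots$ be an orthonormal basis of $H$ with $\Gamma e_i=\lambda_ie_i$. Let $Q_p$ be the projection onto the orthogonal complement of $e_1,\ldots,e_p$. By dominated convergence, $\varepsilon_p:=(E\|Q_p\xi_0\|^2)^{1/2}\to0$.

Denote by $\mathcal G$ the functions in $L^2(0,\infty)$ with bounded support, and by $|\cdot|_2$ their norm. For $g\in\mathcal G$ define the finite sum
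\[
I_T(g)=\sum_{j\ge1}c_j\xi_j,\qquad c_j=\sqrt T\int_{(j-1)/T}^{j/T}g(x)\,dx .
\]
It is linear in $g$, and $\sum_jc_j^2\le|g|_2^2$ by the Cauchy--Schwarz inequality. The weights that produce the detector are as follows. Put $a_s=(1-s)\I_{(0,1/(1-s)]}$ for $0\le s<1$ and $a_1=0$, and let
\[
\kappa_0=0,\qquad \kappa_r=s^{-\gamma}(a_s-a_0)\quad\text{for } r=s^\beta\in(0,1].
\]

\medskip
{\bf Lemma 1}. {\it If $k\ge0$ is an integer and $s=k/(T+k)$, then
\begin{equation}\label{rep}
S_T(k/T,\cdot)/q_\gamma(k/T)=I_T(\kappa_{s^\beta}).
\end{equation}
Moreover, for $s,t\in(0,1]$ and $r,r'\in[0,1]$,
\begin{equation}\label{gram}
\int_0^\infty\kappa_{s^\beta}\,\kappa_{t^\beta}\,dx=\frac{\min(s,t)}{(st)^\gamma},
\qquad |\kappa_r-\kappa_{r'}|_2^2\le\frac2\beta\,|r-r'| .
\end{equation}}

The next two lemmas contain everything we need about the data. From now on $C$ denotes a constant, not always the same, that depends only on $f$, $w$, $\gamma$ and the mixing coefficients.

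\medskip
{\bf Lemma 2}. {\it Under {\bf (B1)}--{\bf (B3)}, for all $T$, $p$ and $g\in\mathcal G$,
\[
{\rm(a)}\ \ E\|I_T(g)\|^4\le C|g|_2^4,\qquad\qquad
{\rm(b)}\ \ E\|Q_pI_T(g)\|^2\le C\varepsilon_p|g|_2^2 .
\]
Also, {\rm(c)} $\sum_i\lambda_i=\int\tr K(u,u)\,w(u)\,du$.}

\medskip
{\bf Lemma 3}. {\it Under {\bf (B1)}--{\bf (B3)}, for any $g_1,\ldots,g_p\in\mathcal G$, as $T\to\infty$,
\[
\sum_{i=1}^p\langle I_T(g_i),e_i\rangle\dto N\Big(0,\sum_{i=1}^p\lambda_i|g_i|_2^2\Big).
\]}

These lead to the main result, which treats scalar and vector $f$ together.

\medskip
{\bf Theorem 1}. {\it Let $B_1,B_2,\ldots$ be independent standard Brownian motions. Under {\bf (B1)}--{\bf (B3)}, as $T\to\infty$,
\begin{equation}\label{limit}
M_T\dto M:=\sup_{s\in J}\frac1{s^{2\gamma}}\sum_{i\ge1}\lambda_iB_i^2(s),
\end{equation}
and $EM^2<\infty$. More generally,
\begin{equation}\label{limit2}
\sup_{k\in\mathcal K_T}\int_{\R^l}\frac{|S_T(k/T,u)|^2}{q_\gamma^2(k/T)}\,w(u)\,du\dto M
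\end{equation}
whenever $\mathcal K_T$ are sets of non-negative integers such that $\{k/(T+k):k\in\mathcal K_T\}$ tends to $J$ in Hausdorff distance. This includes $\mathcal K_T=\{k:\eta T\le k\le LT\}$, provided that these sets are non-empty.}

\medskip
{\bf Remark 1}. (a) The theorem allows $\eta=0$ with $\gamma>0$, the case left open in Remark 1(a) of LMP. It also allows $L=\infty$.

(b) Suppose that the conditions of LMP hold but $\int w=\infty$. Under those conditions $w$ is bounded and $\inf_u\tr K(u,u)>0$. Apply Theorem 1 to $w_n(u)=w(u)\I\{|u|\le n\}$, with eigenvalues $\lambda_{n,i}$, and fix a positive $s\in J$. By Lemma 2(c),
\[
\limsup_TEe^{-M_T}\le\prod_i(1+2s^\beta\lambda_{n,i})^{-1/2}
\le\Big(1+2s^\beta\int\tr K(u,u)\,w_n(u)\,du\Big)^{-1/2}.
\]
The right side tends to $0$ as $n\to\infty$, so $M_T\to\infty$ in probability. Integrability of $w$ is thus necessary for a finite limit in their setting.

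\medskip
To return to (\ref{detector}), let $\{X_t\}$ be strictly stationary and satisfy {\bf (B2)}, and let $w$ satisfy {\bf (B1)}. Take $Y_j=\Upsilon_{j+m-1}$, which inherits {\bf (B2)}, and let $f(x,u)$ be $(\cos u'x,\sin u'x)'$ after centering. With $T'=T-m+1$ we have
\[
\Delta_{T,t}=\frac{\|S_{T'}(t/T',\cdot)\|^2}{q_\gamma^2(t/T)},\qquad
1\le\frac{q_\gamma(t/T')}{q_\gamma(t/T)}\le\frac T{T'} .
\]
Hence (\ref{limit2}) gives $\sup_{1\le t\le LT}\Delta_{T,t}\dto M$ with $\eta=0$. The false alarm probability therefore tends to $P(M>c)$ whenever $P(M=c)=0$.

\section{Comparison with the printed limit}

Write $\Sigma(u)=K(u,u)$. In place of $M$, Theorems 1 and 2 of LMP have
\begin{equation}\label{printed}
M^\circ=\sup_{s\in J}\frac1{s^{2\gamma}}\,\mathcal B_d'(s)\Big(\int_{\R^l}\Sigma(u)w(u)\,du\Big)\mathcal B_d(s),
\end{equation}
where $\mathcal B_d$ is a standard $d$-dimensional Brownian motion. The discrepancy starts in their Lemma 1. For $d=1$, it gives $S_T(\theta,u)$ and $S_T(\theta,v)$ limiting correlation $1$, whereas the true value is $K(u,v)/\{K(u,u)K(v,v)\}^{1/2}$.

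The following counterexample does not rely on Theorem 1. Let the $Y_j$ be independent and uniform on $[0,2\pi]$, let $f(x,u)=\sqrt2\cos(x-u)$, and let $w$ be the standard normal density. Then $\Sigma(u)=1$ and $E|f(Y_0,u)-f(Y_0,v)|^2=2-2\cos(u-v)\le2|u-v|$. So all the conditions (A1)--(A4) of LMP hold. Take $\gamma=0$ and $\eta=L=1$. Then
\[
S_T(1,u)/q_0(1)=A_{T,1}\cos u+A_{T,2}\sin u ,
\]
where, by the ordinary central limit theorem, $A_{T,1}$ and $A_{T,2}$ are asymptotically independent $N(0,1/2)$ variables. Consequently
\[
M_T\dto\frac{1+e^{-2}}4N_1^2+\frac{1-e^{-2}}4N_2^2
\]
with $N_1,N_2$ independent standard normal. This limit has variance $(1+e^{-4})/4$, while $M^\circ=\mathcal B_1^2(1/2)$ has variance $1/2$.

The next result recovers the printed formula when the frequencies do share one Brownian motion. It also shows that the failure above occurs for every $\gamma$, $\eta$ and $L$.

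\medskip
{\bf Theorem 2}. {\it Assume {\bf (B1)}--{\bf (B3)}.

{\rm(a)} If $K(u,v)=\Sigma^{1/2}(u)\Sigma^{1/2}(v)$ for all $u,v$, then $M$ and $M^\circ$ have the same law.

{\rm(b)} Suppose that $K(u,v)$ is diagonal for all $u,v$, as it is when $d=1$. Let $\Gamma_a$ be the operator with kernel $K_{aa}$. Then $M$ and $M^\circ$ have the same law if and only if every $\Gamma_a$ has rank at most one. Otherwise $EM^2<E(M^\circ)^2$.}

\medskip
{\bf Remark 2}. The ECF detector itself is affected. For $m=1$, independent standard normal data and a Gaussian weight, $K$ is diagonal with $K_{11}(u,v)=e^{-(u^2+v^2)/2}(\cosh uv-1)$. This kernel is not of product form, so (\ref{printed}) is not the limit. The simulations and the data analysis of LMP use bootstrap critical values, which are not computed from (\ref{printed}).

\section{Conclusion}

Under the null hypothesis, the largest value of the Fourier-type detector converges to the weighted supremum of $\sum_i\lambda_iB_i^2$, where the $\lambda_i$ are the eigenvalues of the long-run covariance operator. On the time scale $r=\{k/(T+k)\}^{1-2\gamma}$, the normalized detector process satisfies Kolmogorov's moment condition on all of $[0,1]$. This reduces the theorem to finitely many times and coordinates, where a one-dimensional central limit theorem suffices. No separate argument is needed for early times or for an infinite horizon.

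\section{Appendix}

This Appendix proves the results of Sections 3 and 4.

\medskip
{\bf Proof of Lemma 1}. Both sides of (\ref{rep}) vanish for $k=0$. For $k\ge1$ we have $1-s=T/(T+k)$, so
\[
I_T(a_s-a_0)=\frac{1-s}{\sqrt T}\sum_{j=1}^{T+k}\xi_j-\frac1{\sqrt T}\sum_{j=1}^T\xi_j=(1-s)\,S_T(k/T,\cdot).
\]
Since $q_\gamma(k/T)=s^\gamma/(1-s)$, this is (\ref{rep}).

For $0\le s\le t\le1$ we have $\int a_sa_t=1-t$, and therefore $\int(a_s-a_0)(a_t-a_0)=s$. This is the first part of (\ref{gram}). If $t>0$ and $x=s/t$, it yields
\[
|\kappa_{t^\beta}-\kappa_{s^\beta}|_2^2=t^\beta(1+x^\beta-2x^{1-\gamma})
\le2t^\beta(1-x)\le\frac2\beta\,t^\beta(1-x^\beta)=\frac2\beta(t^\beta-s^\beta).
\]
Here we used $x^\beta\le1$, $x^{1-\gamma}\ge x$, and the concavity bound $x^\beta\le1-\beta(1-x)$. \hfill$\Box$

\medskip
{\bf Proof of Lemma 2}. We use twice the following consequence of $2|c_ic_j|\le c_i^2+c_j^2$: for any $\rho(n)\ge0$,
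\begin{equation}\label{schur}
\sum_{i\le j}|c_ic_j|\,\rho(j-i)\le|g|_2^2\sum_{n\ge0}\rho(n).
\end{equation}

(a) Fix $u$ and a coordinate of $f$, and let $\zeta_j$ be that coordinate of $f(Y_j,u)$. Let $i\le j\le k\le n$. Since $E\zeta_i=E\zeta_n=0$, we may apply (\ref{cov}) after the first factor or before the last, and obtain
\[
|E\zeta_i\zeta_j\zeta_k\zeta_n|\le C\min\{\alpha(j-i),\alpha(n-k)\}\le C\alpha(j-i)^{1/2}\alpha(n-k)^{1/2}.
\]
Hence, by (\ref{schur}) and {\bf (B2)},
\[
E\Big(\sum_jc_j\zeta_j\Big)^4\le24\,C\Big(\sum_{i\le j}|c_ic_j|\,\alpha(j-i)^{1/2}\Big)^2\le C|g|_2^4 ,
\]
uniformly in $u$. Now integrate, using $\|h\|^4\le d\,(\int w)\sum_{a=1}^d\int h_a^4w$.

(b) For $n\ge0$ let $\tilde\xi_n(u)=\int f(y,u)\,P(Y_n\in dy\mid Y_0)$, a bounded function of $(Y_0,u)$. Applying (\ref{cov}) for each $u$ and each coordinate gives $E\|\tilde\xi_n\|^2=E\langle\tilde\xi_n,\xi_n\rangle\le C\alpha(n)$. By the Cauchy--Schwarz inequality,
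\begin{equation}\label{tail}
|E\langle Q_p\xi_0,Q_p\xi_n\rangle|=|E\langle Q_p\xi_0,\tilde\xi_n\rangle|\le C\varepsilon_p\,\alpha(n)^{1/2}.
\end{equation}
Expand $E\|\sum_jc_jQ_p\xi_j\|^2$ and use stationarity and (\ref{schur}).

(c) By (\ref{lrv}), $\int\tr K(u,u)\,w(u)\,du-\sum_{i\le p}\lambda_i=\sum_{n\in\mathbb Z}E\langle Q_p\xi_0,Q_p\xi_n\rangle$. This tends to $0$ by (\ref{tail}). \hfill$\Box$

\medskip
{\bf Proof of Lemma 3}. Step functions are dense in $\mathcal G$. By Lemma 2(a) and the approximation principle, we may therefore assume that there are disjoint bounded intervals $A_1,\ldots,A_n$ such that $g_i=\sum_ag_{ia}\I_{A_a}$. Put $h_a=\sum_ig_{ia}e_i$. The statistic becomes $\sum_a\langle I_T(\I_{A_a}),h_a\rangle$, and the asserted variance becomes $v=\sum_a|A_a|\langle\Gamma h_a,h_a\rangle$.

Let $b=[T^{1/3}]$. For each $a$, split the integers $j$ with $((j-1)/T,j/T]\subset A_a$ into consecutive groups of size $b^2+b$ and one incomplete group. Call the first $b^2$ integers of each complete group a block. Then $A_a$ yields $(|A_a|+o(1))T/b^2=O(b)$ blocks, and any two blocks are at least $b$ apart. The part of $A_a$ not covered by the cells $((j-1)/T,j/T]$ of its blocks has measure $O(b^2/T)\to0$, so Lemma 2(a) lets us discard it.

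What remains is $\sum_\ell Z_\ell$, where $Z_\ell$ is the sum of $T^{-1/2}\langle\xi_j,h_a\rangle$ over the $\ell$th block and $A_a$ is the interval of that block. Splitting off one block at a time with (\ref{cov}), we get for real $x$
\[
\Big|Ee^{\mathrm{i}x\sum_\ell Z_\ell}-\prod_\ell Ee^{\mathrm{i}xZ_\ell}\Big|=O(b\,\alpha(b))\to0,
\]
because $\alpha$ is non-increasing and summable. So the $Z_\ell$ may be replaced by independent variables with the same marginal laws. By (\ref{lrv}), $\sum_\ell EZ_\ell^2\to v$. By Lemma 2(a), $\sum_\ell EZ_\ell^4=O(b\cdot b^4/T^2)\to0$. The claim follows from Lyapunov's theorem if $v>0$, and from Chebyshev's inequality if $v=0$. \hfill$\Box$

\medskip
{\bf Proof of Theorem 1}. The choice $\mathcal K_T=\{[T\theta]:\eta\le\theta\le L\}$ turns (\ref{limit2}) into (\ref{limit}), so we prove (\ref{limit2}). Put $U_T(r)=I_T(\kappa_r)$. By (\ref{rep}), the left side of (\ref{limit2}) is $W_T^2$, where
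\[
W_T=\sup_{r\in R_T}\|U_T(r)\|,\qquad R_T=\big\{(k/(T+k))^\beta:k\in\mathcal K_T\big\}.
\]
The sets $R_T$ tend in Hausdorff distance to the interval $R=\{s^\beta:s\in J\}\subset[0,1]$.

\emph{Oscillation.} Let $D_n=\max_{1\le i\le2^n}\|U_T(i2^{-n})-U_T((i-1)2^{-n})\|$. Lemma 2(a) and (\ref{gram}) give $ED_n^4\le2^n\cdot C4^{-n}$. By Minkowski's inequality, $\omega_N=2\sum_{n\ge N}D_n$ therefore satisfies $(E\omega_N^4)^{1/4}\le C2^{-N/4}$ for all $T$.

Put $r_n=2^{-n}[2^nr]$. Then $U_T(r_n)\to U_T(r)$. Indeed, $r_n=r$ if $r=1$, while for $r<1$ only finitely many $\xi_j$ are involved and their coefficients converge by (\ref{gram}). The points $r_{n-1}$ and $r_n$ are equal or adjacent in the grid of mesh $2^{-n}$. If $|r-r'|\le2^{-N}$, then $r_N$ and $r'_N$ are equal or adjacent in the grid of mesh $2^{-N}$. Telescoping gives
\begin{equation}\label{osc}
\|U_T(r)-U_T(r')\|\le\omega_N\qquad\text{whenever } |r-r'|\le2^{-N}.
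\end{equation}
In particular $\sup_r\|U_T(r)\|\le\omega_0$, since $U_T(0)=0$.

\emph{Reduction to finitely many variables.} Cut $R$ into $2^N$ equal pieces and let $F_N$ be the set of their endpoints. Choose $p_1<p_2<\cdots$ with $2^N\varepsilon_{p_N}^{1/2}\to0$, and put
\[
V_{T,N}=\max_{r\in F_N}\Big(\sum_{i\le p_N}\langle U_T(r),e_i\rangle^2\Big)^{1/2}.
\]
For large $T$ the Hausdorff distance between $R_T$ and $F_N$ is less than $2^{-N}$. Then (\ref{osc}) gives
\[
|W_T-V_{T,N}|\le\omega_N+\sum_{r\in F_N}\|Q_{p_N}U_T(r)\| .
\]
Since $|\kappa_r|_2^2=r\le1$, Lemma 2(b) yields
\begin{equation}\label{approx}
\limsup_{T\to\infty}E|W_T-V_{T,N}|\le C\big(2^{-N/4}+2^N\varepsilon_{p_N}^{1/2}\big)\to0\qquad(N\to\infty).
\end{equation}

\emph{Passage to the limit.} Fix $N$. Every linear combination of the variables $\langle U_T(s^\beta),e_i\rangle$, with $i\le p_N$ and $s^\beta\in F_N$, has the form treated in Lemma 3. By (\ref{gram}) and the Cram\'er--Wold device, these variables converge jointly in law to $\sqrt{\lambda_i}\,B_i(s)/s^\gamma$. Hence
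\[
V_{T,N}\dto V_N:=\max_{s^\beta\in F_N}\Big(\frac1{s^{2\gamma}}\sum_{i\le p_N}\lambda_iB_i^2(s)\Big)^{1/2}.
\]
The sets $F_N$ increase to a dense subset of $R$. For each $p$, the function $s^{-2\gamma}\sum_{i\le p}\lambda_iB_i^2(s)$ is continuous for $s>0$ and is $0$ at $s=0$. Thus $V_N\uparrow M^{1/2}$ almost surely. Since $V_{T,N}\le\omega_0$, Fatou's lemma gives $EV_N^4\le C$, and so $EM^2<\infty$. By (\ref{approx}) and the approximation principle, $W_T\dto M^{1/2}$. \hfill$\Box$

\medskip
{\bf Proof of Theorem 2}. (a) Define $A:\R^d\to H$ by $(Ax)(u)=\Sigma^{1/2}(u)x$. Then $\Gamma=AA^*$ and $\int\Sigma(u)w(u)\,du=A^*A$ have the same nonzero eigenvalues, counted with multiplicity. The claim follows from the rotation invariance of $\mathcal B_d$.

(b) By Lemma 2(c), applied to each coordinate of $f$, the matrix in (\ref{printed}) is diagonal with entries $\mu_a=\tr\Gamma_a$. Discard the coordinates with $\mu_a=0$. Write the positive eigenvalues of $\Gamma_a$ as $\mu_a\pi_{a,i}$, so that $\sum_i\pi_{a,i}=1$. Since $\Gamma$ is the direct sum of the $\Gamma_a$, we may relabel the Brownian motions so that
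\[
M=\sup_{s\in J}s^{-2\gamma}\sum_a\mu_a\sum_i\pi_{a,i}B_{a,i}^2(s).
\]
If every $\Gamma_a$ has rank one, this has the law of $M^\circ$.

In general, for each choice $\mathbf i=(i_a)$ of one index per coordinate, put
\[
\pi_{\mathbf i}=\prod_a\pi_{a,i_a},\qquad
G_{\mathbf i}=\sup_{s\in J}s^{-2\gamma}\sum_a\mu_aB_{a,i_a}^2(s).
\]
Each $G_{\mathbf i}$ has the law of $M^\circ$, and it is square integrable because $G_{\mathbf i}\le M/\min_a\pi_{a,i_a}$. The $\pi_{\mathbf i}$ sum to one, and $M\le\sum_{\mathbf i}\pi_{\mathbf i}G_{\mathbf i}$ because the supremum of an average is at most the average of the suprema. Therefore
\[
EM^2\le\sum_{\mathbf i,\mathbf j}\pi_{\mathbf i}\pi_{\mathbf j}\,EG_{\mathbf i}G_{\mathbf j}
=E(M^\circ)^2-\frac12\sum_{\mathbf i,\mathbf j}\pi_{\mathbf i}\pi_{\mathbf j}\,E(G_{\mathbf i}-G_{\mathbf j})^2 .
\]
If some $\Gamma_a$ has rank at least two, choose $\mathbf i$ and $\mathbf j$ that differ only in coordinate $a$. Given the Brownian motions of the other coordinates, $G_{\mathbf i}$ and $G_{\mathbf j}$ are independent and finite. They are also non-degenerate, since each dominates a positive multiple of a $\chi_1^2$ variable. Hence $E(G_{\mathbf i}-G_{\mathbf j})^2>0$, and $EM^2<E(M^\circ)^2$. \hfill$\Box$

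\begin{thebibliography}{99}

\bibitem[Aue et al.(2006)]{aue06}
Aue, A., Horv\'ath, L., Hu\v{s}kov\'a, M. and Kokoszka, P. (2006). Change-point monitoring in linear models. \emph{Econometrics Journal} 9, 373--403.

\bibitem[Billingsley(1968)]{billingsley68}
Billingsley, P. (1968). \emph{Convergence of Probability Measures}. Wiley, New York.

\bibitem[Billingsley(1995)]{billingsley95}
Billingsley, P. (1995). \emph{Probability and Measure}, 3rd ed. Wiley, New York.

\bibitem[Boniece et al.(2025)]{bht25}
Boniece, B.~C., Horv\'ath, L. and Trapani, L. (2025). Sequential monitoring for distributional changepoints using degenerate U-statistics. arXiv:2510.22368.

\bibitem[Boniece et al.(2026)]{bht26}
Boniece, B.~C., Horv\'ath, L. and Trapani, L. (2026). Online detection of distributional changes for time series in metric spaces. arXiv:2608.26422.

\bibitem[Chen and White(1998)]{chen98}
Chen, X. and White, H. (1998). Central limit and functional central limit theorems for Hilbert-valued dependent heterogeneous arrays with applications. \emph{Econometric Theory} 14, 260--284.

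\bibitem[Chu et al.(1996)]{chu96}
Chu, C.-S.~J., Stinchcombe, M. and White, H. (1996). Monitoring structural change. \emph{Econometrica} 64, 1045--1065.

\bibitem[Goldie and Greenwood(1986)]{goldie86}
Goldie, C.~M. and Greenwood, P.~E. (1986). Variance of set-indexed sums of mixing random variables and weak convergence of set-indexed processes. \emph{Annals of Probability} 14, 817--839.

\bibitem[Hl\'avka et al.(2012)]{hlavka12}
Hl\'avka, Z., Hu\v{s}kov\'a, M., Kirch, C. and Meintanis, S.~G. (2012). Monitoring changes in the error distribution of autoregressive models based on Fourier methods. \emph{TEST} 21, 605--634.

\bibitem[Horv\'ath et al.(2004)]{horvath04}
Horv\'ath, L., Hu\v{s}kov\'a, M., Kokoszka, P. and Steinebach, J. (2004). Monitoring changes in linear models. \emph{Journal of Statistical Planning and Inference} 126, 225--251.

\bibitem[Ibragimov and Linnik(1971)]{ibragimov71}
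Ibragimov, I.~A. and Linnik, Yu.~V. (1971). \emph{Independent and Stationary Sequences of Random Variables}. Wolters-Noordhoff, Groningen.

\bibitem[Kirch and Weber(2018)]{kirch18}
Kirch, C. and Weber, S. (2018). Modified sequential change point procedures based on estimating functions. \emph{Electronic Journal of Statistics} 12, 1579--1613.

\bibitem[Kutta and Kokoszka(2025)]{kutta25}
Kutta, T. and Kokoszka, P. (2025). Prokhorov metric convergence of the partial sum process for reconstructed functional data. arXiv:2506.21172.

\bibitem[Lamperti(1962)]{lamperti62}
Lamperti, J. (1962). On convergence of stochastic processes. \emph{Transactions of the American Mathematical Society} 104, 430--435.

\bibitem[Lee et al.(2019)]{lmp19}
Lee, S., Meintanis, S.~G. and Pretorius, C. (2019). Fourier-type monitoring procedures for strict stationarity. arXiv:1908.10191.

\bibitem[Lee et al.(2022)]{lmp22}
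Lee, S., Meintanis, S.~G. and Pretorius, C. (2022). Monitoring procedures for strict stationarity based on the multivariate characteristic function. \emph{Journal of Multivariate Analysis} 189, 104892.

\bibitem[Merlev\`ede(2003)]{merlevede03}
Merlev\`ede, F. (2003). On the central limit theorem and its weak invariance principle for strongly mixing sequences with values in a Hilbert space via martingale approximation. \emph{Journal of Theoretical Probability} 16, 625--653.

\bibitem[Sharipov et al.(2016)]{sharipov16}
Sharipov, O., Tewes, J. and Wendler, M. (2016). Sequential block bootstrap in a Hilbert space with application to change point analysis. \emph{Canadian Journal of Statistics} 44, 300--322.

\end{thebibliography}

\end{document}
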